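# MDA for random forests: a short proof of the three limits, via collisions and compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean decrease accuracy (MDA) of random forests is implemented in three ways. Bénard, Da Veiga and Scornet found the limit of each version, and deduced that none of them estimates the total Sobol index in general when covariates are dependent. We give a short, self-contained proof of their theorem. The three versions are instances of one statistic, which is controlled by counting collisions among six indices. The consistency of the trees, which the original proof imports from earlier work, follows from one Chernoff bound and the compactness of the space of trees. The same tools describe the Ishwaran-Kogalur MDA for any number of trees, and give the consistency of the Sobol-MDA.

**Keywords:** CART; Consistency; MDA; Random forests; Sobol indices; Variable importance

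## 1 Introduction

Random forests (Breiman, 2001) average many randomized trees, and are usually interpreted by ranking the covariates. The MDA does so by permuting one covariate and recording the increase in prediction error. The error may be that of a tree or of the forest, and may be measured on a test sample or out of bag. The main theorem of Bénard et al. (2022) shows that these choices lead to two different limits.

The purpose of this article is to prove that theorem simply. Section 2 reviews the existing arguments. Section 3 states the theorem and explains why there are two limits, and Section 4 turns to the Sobol-MDA. Proofs are gathered in the Supplementary Material. Section S1 contains the whole proof of the main theorem, and quotes no result about trees, forests or empirical processes.

## 2 Context and Objectives

### 2.1 Convergence of Permutation Importance

Ishwaran (2007) analyzed a simplified MDA, and Gregorutti et al. (2017) studied its population version. For the Breiman-Cutler MDA with independent covariates, Ramosaj and Pauly (2019) obtained asymptotic unbiasedness, assuming that the forest is consistent. Föge et al. (2024) proved a central limit theorem for additive models.

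To our knowledge, the only proof of the three limits under dependence is that of Bénard et al. (2022). It expands each version into seven terms, and the third version requires three further lemmas on out-of-bag averages. Like these authors and Föge et al. (2024), we first replace the trees by the regression function. Bénard et al. (2022) handle a single permutation by counting dependent pairs of terms. We observe that, once the square is expanded, such a count handles any number of permutations. The three cases then merge, and no analysis of the out-of-bag risk is needed.

### 2.2 Consistency of Trees

The harder half of the theorem is that an empirical tree is consistent when its theoretical version is. Bénard et al. (2022) obtain this by indicating how to adapt Scornet et al. (2015). That route goes through the stochastic equicontinuity of the split criterion, the distance between empirical and theoretical cuts, a theorem on truncated least squares (Györfi et al., 2002), and the removal of the truncation. Later analyses assume additivity (Klusowski and Tian, 2024) or a sufficient impurity decrease (Mazumder and Wang, 2023), so they do not cover the present setting.

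We keep from Scornet et al. (2015) the idea of comparing the two trees at a fixed depth, but we do not compare their cuts. When the criterion is weighted by the mass of the cell, it is continuous on a compact space of trees, even where cells collapse. The classical subsequence argument for M-estimators then shows that every limit of empirical trees is a theoretical tree. The only statistical input is that all boxes of sufficient mass have accurate averages. This idea appears in Breiman et al. (1984, Chapter 12), and our proof of it is a crude version of the bracketing of Wager and Walther (2015).

## 3 MDA Theoretical Limits

### 3.1 MDA Definitions

**Assumption 1.** We have $Y=m(X)+\varepsilon$ with $m$ continuous on $[0,1]^p$. The law $\mu$ of $X$ has a density on $[0,1]^p$ lying between two constants $0<c_1\le c_2$. The noise $\varepsilon$ is centered, sub-Gaussian and independent of $X$. The data $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$.

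Trees are grown as in Algorithm 1 of Scornet et al. (2015). Each uses $a=a_n$ observations, drawn without replacement. A *box* is a product of intervals. For a box $A$, let $\mu_a(A)$ be the fraction of the subsample in $A$, and $\bar Y_A$ its mean response. Let $m_A=\mathbb E[m(X)\mid X\in A]$. With the convention $0/0=0$, put
$$\varphi_a(A)=\mu_a(A)\bar Y_A^2,\qquad \varphi(A)=\mu(A)m_A^2 .$$

Each node $v$ receives an independent uniform set $J_v$ of `mtry` coordinates. A cut $(d,z)\in J_v\times[0,1]$ divides its cell $A$ into $A_L=A\cap\{x^{(d)}<z\}$ and $A_R=A\setminus A_L$. CART maximizes the decrease in variance, which is the same as maximizing $\varphi_a(A_L)+\varphi_a(A_R)$. Cells with at least two observations are split, level by level, until there are $t_n$ leaves. The tree predicts $\bar Y_A$ on the leaf $A$.

Let $f_1,\dots,f_M$ be the trees, $\bar f$ their average, and $O_1,\dots,O_M$ their out-of-bag index sets. Write
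$$\Lambda_i=\{\ell: i\in O_\ell\},\qquad I=\textstyle\bigcup_\ell O_\ell,\qquad N=|I|.$$
Fix a coordinate $j$. Let $X_{i,k}$ be $X_i$ with its $j$-th coordinate replaced by $X_k^{(j)}$. Let $\pi_\ell$ be a uniform permutation of $O_\ell$, drawn independently of everything else. We write $\operatorname{av}$ for an arithmetic mean.

**Definition 1 (Train/Test MDA).** Given an independent test sample $(X_i',Y_i')_{i\le n}$ and an independent uniform permutation $\pi$ of its indices,
$$\widehat{\mathrm{MDA}}^{(TT)}=\operatorname*{av}_{i\le n}\Big[\{Y_i'-\bar f(X'_{i,\pi(i)})\}^2-\{Y_i'-\bar f(X_i')\}^2\Big].$$

**Definition 2 (Breiman-Cutler MDA).**
$$\widehat{\mathrm{MDA}}^{(BC)}=\operatorname*{av}_{\ell\le M}\ \operatorname*{av}_{i\in O_\ell}\Big[\{Y_i-f_\ell(X_{i,\pi_\ell(i)})\}^2-\{Y_i-f_\ell(X_i)\}^2\Big].$$

**Definition 3 (Ishwaran-Kogalur MDA).**
$$\widehat{\mathrm{MDA}}^{(IK)}=\operatorname*{av}_{i\in I}\Big[\big\{Y_i-\operatorname*{av}_{\ell\in\Lambda_i}f_\ell(X_{i,\pi_\ell(i)})\big\}^2-\big\{Y_i-\operatorname*{av}_{\ell\in\Lambda_i}f_\ell(X_i)\big\}^2\Big].\tag{1}$$

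### 3.2 MDA Inconsistency

A *theoretical CART* is an infinite tree grown with $\varphi$ in place of $\varphi_a$. The sets $J_v$ of each level are drawn independently of the previous levels, and each cut is any maximizer, possibly chosen at random. Let $A_k^\star(x)$ be its cell of depth $k$ containing $x$, and let $\Delta(m,A)=\sup_{x,x'\in A}|m(x)-m(x')|$.

**Assumption 2.** The theoretical CART is consistent: for almost every $x$, we have $\Delta(m,A_k^\star(x))\to0$ almost surely as $k\to\infty$.

**Remark 1 (Ties).** Bénard et al. (2022) fix no rule for ties, and the argument they rely on compares empirical cuts with the set of all optimal theoretical cuts. Accordingly, Assumption 2 is understood to hold whichever maximizers are chosen. When no cut decreases the variance, these include the cuts at the edge of the cell. This reading is necessary: Section S3 shows that the theorem is false if consistency is required only for interior cuts.

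**Assumption 3.** We have $a_n\le n-2$ and $a_n/n<1-\kappa$ for a fixed $\kappa>0$. Moreover $a_n\to\infty$, $t_n\to\infty$ and $t_n(\log a_n)^9/a_n\to0$.

**Assumption 4.** The number of trees $M$ tends to infinity with $n$.

Let $X^{(-j)}$ be $X$ without its $j$-th coordinate, and let $X_{\pi_j}$ be $X$ with that coordinate replaced by an independent copy.

**Theorem 1 (Bénard et al., 2022).** *Under Assumptions 1–3, for every $M\ge1$ and every $j$,*
$$\text{(i)}\quad\widehat{\mathrm{MDA}}^{(TT)}\xrightarrow{\ \mathbb L^1\ }\mathbb E[\{m(X)-m(X_{\pi_j})\}^2],$$
$$\text{(ii)}\quad\widehat{\mathrm{MDA}}^{(BC)}\xrightarrow{\ \mathbb L^1\ }\mathbb E[\{m(X)-m(X_{\pi_j})\}^2].$$
*Under Assumptions 1–4,*
$$\text{(iii)}\quad\widehat{\mathrm{MDA}}^{(IK)}\xrightarrow{\ \mathbb L^1\ }\mathbb E\big[\{m(X)-\mathbb E[m(X_{\pi_j})\mid X^{(-j)}]\}^2\big].$$

Our proof needs only the exponent $3$ in place of $9$ in Assumption 3.

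### 3.3 MDA Analysis

Put $g(X^{(-j)})=\mathbb E[m(X_{\pi_j})\mid X^{(-j)}]$, and
$$\alpha=\mathbb E[\{m(X)-g(X^{(-j)})\}^2],\quad \beta=\mathbb E[\{m(X_{\pi_j})-g(X^{(-j)})\}^2],\quad H=\operatorname*{av}_{i\in I}\frac1{|\Lambda_i|}.$$
The limit in (i) and (ii) is $\alpha+\beta$, and the limit in (iii) is $\alpha$. They are the two ends of one formula.

**Proposition 1.** *Under Assumptions 1–3, whether $M$ is fixed or varies with $n$,*
$$\widehat{\mathrm{MDA}}^{(IK)}-(\alpha+\beta H)\xrightarrow{\ \mathbb L^1\ }0 .$$

Thus $\beta$ is the variance created by one permutation. It is divided by the number of permutations that are averaged before the error is squared.

Let $m^{(-j)}(X^{(-j)})=\mathbb E[m(X)\mid X^{(-j)}]$. The total Sobol index is
$$ST^{(j)}=\mathbb E[\{m(X)-m^{(-j)}(X^{(-j)})\}^2]/\mathbb V[Y].$$
By orthogonality, $\alpha=\mathbb V[Y]\,ST^{(j)}+\mathbb E[(m^{(-j)}-g)^2(X^{(-j)})]$. The last term is the bias identified by Bénard et al. (2022), and no averaging removes it.

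## 4 Sobol-MDA

To remove this bias, Bénard et al. (2022) project the trees. Two points are placed in the same projected cell when the lines through them in direction $j$ meet the same leaves. The projected tree $f_\ell^{(-j)}$ predicts the subsample mean on each projected cell, and a mean over a larger cell when that one is empty. With $\hat\sigma_Y^2$ the sample variance of the response, set
$$\widehat{\text{S-MDA}}=\frac1{\hat\sigma_Y^2}\operatorname*{av}_{i\in I}\Big[\big\{Y_i-\operatorname*{av}_{\ell\in\Lambda_i}f_\ell^{(-j)}(X_i^{(-j)})\big\}^2-\big\{Y_i-\operatorname*{av}_{\ell\in\Lambda_i}f_\ell(X_i)\big\}^2\Big].$$

**Assumption 5.** Cuts must leave a fraction at least $\gamma\in(0,1/2)$ of the parent's observations in each child. Independently at each node, `mtry` is replaced by $1$ with probability $\delta>0$.

**Assumption 6.** Assumption 3 holds, and $2^{t_n}(\log a_n)^9/a_n\to0$.

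**Theorem 2 (Bénard et al., 2022).** *Under Assumptions 1, 5 and 6, for every $M\ge1$ and every $j$, $\widehat{\text{S-MDA}}\to ST^{(j)}$ in probability.*

**Remark 2 (Normalization).** We divide the sum by $N$, as in (1), whereas the original definition divides by $n$. The ratio $N/n$ has mean $1-(a_n/n)^M$, so both versions have the same limit when $(a_n/n)^M\to0$. For fixed $M$, the division by $N$ is needed in general. For instance, $N/n=1-a_n/n$ when $M=1$.

---

# Supplementary Material

## S1 Proof of the MDA Convergence

### S1.1 Three Lemmas and Theorem 1

Below, $C$ is a constant that depends only on the law of $(X,Y)$ and may change from line to line. The first lemma is not specific to trees.

**Lemma 1 (Collisions).** *Suppose that Assumption 1 holds. Let $O_1,\dots,O_M$ be fixed index sets of size $b$, with permutations $\pi_\ell$ as above. Let each $f_\ell$ be any random function that is independent of $(\pi_\ell,(X_i)_{i\in O_\ell})$ and satisfies $\mathbb E\int(f_\ell-m)^2d\mu\le r\le1$. Then the right-hand side $T$ of (1) satisfies*
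$$\mathbb E|T-\alpha-\beta H|\le C\big(\sqrt r+1/\sqrt b\big).$$

**Lemma 2 (Boxes).** *Suppose that Assumption 1 holds. Let $a\to\infty$ and $\tau=(\log a)^2/a$.*

*(a) For each fixed $\eta\in(0,1)$, the following event $E_\eta$ has probability $1-O(1/a)$: every box with $\mu(A)\ge\tau$ satisfies*
$$|\mu_a(A)/\mu(A)-1|\le\eta\quad\text{and}\quad|\bar Y_A-m_A|\le\eta .$$

*(b) The supremum of $|\varphi_a(A)-\varphi(A)|$ over all boxes tends to $0$ in probability.*

*(c) If $\mathcal P$ is any data-dependent partition into at most $s$ boxes, and $s(\log a)^3/a\to0$, then*
$$\mathbb E\sum_{A\in\mathcal P}\mu(A)(\bar Y_A-m_A)^2\to0 .$$

**Lemma 3 (Trees).** *Under Assumptions 1–3, $r_n:=\mathbb E\int(f_1-m)^2d\mu\to0$.*

**Proof of Theorem 1 and Proposition 1.** Fix $i$, and put $\xi_k=m(X_{i,k})-g(X_i^{(-j)})$. Given $X_i$, the variable $\xi_i$ is fixed, and the $\xi_k$ with $k\ne i$ are independent and centered. Also $\mathbb E\xi_i^2=\alpha$, and $\mathbb E\xi_k^2=\beta$ for $k\ne i$. Since $m(X_i)-m(X_{i,k})=\xi_i-\xi_k$, we get, for $k,k'\ne i$,
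$$\mathbb E\big[\{m(X_i)-m(X_{i,k})\}\{m(X_i)-m(X_{i,k'})\}\big]=\alpha+\beta\,\mathbf 1_{k=k'}.\tag{2}$$
In particular, the limit claimed in (i) and (ii) is $\alpha+\beta$.

Condition on the sets $O_1,\dots,O_M$. Each tree still has risk $r_n$, which tends to $0$ by Lemma 3. It is independent of its permutation and of its $n-a_n\ge\kappa n$ out-of-bag observations.

(i) Apply Lemma 1 to the test sample, with the single set $\{1,\dots,n\}$ and the function $\bar f$, whose risk is at most $r_n$ by convexity. Here $H=1$.

(ii) Apply Lemma 1 to each tree alone, again with $H=1$, and average over the trees.

(iii) Apply Lemma 1 to all trees together. This proves Proposition 1. Unconditionally, $|\Lambda_i|$ is binomial with parameters $M$ and $q=1-a_n/n\ge\kappa$. As $N\ge\kappa n$,
$$\mathbb EH\le\frac1\kappa\,\mathbb E\frac2{1+|\Lambda_1|}=\frac{2\{1-(1-q)^{M+1}\}}{\kappa(M+1)q}\le\frac2{\kappa^2M},$$
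which tends to $0$ under Assumption 4. ∎

### S1.2 Proof of Lemma 1

*Replacing $f_\ell$ by $m$.* For $i\in O_\ell$, the points $X_i$ and $X_{i,\pi_\ell(i)}$ are independent of $f_\ell$. Their densities are at most $c_2^2$, hence at most $c_2^2/c_1$ times that of $\mu$. The value of $f_\ell-m$ at either point therefore has $\mathbb L^2$ norm at most $C\sqrt r$, and so does its average over $\ell\in\Lambda_i$. By the Cauchy-Schwarz inequality,
$$\mathbb E|U^2-V^2|\le\|U-V\|_2\,\big(\|U-V\|_2+2\|V\|_2\big).\tag{3}$$
Hence replacing every $f_\ell$ by $m$ changes $T$ by at most $C\sqrt r$ in $\mathbb L^1$. The result is
$$\operatorname*{av}_{i\in I}\,(D_i^2+2\varepsilon_iD_i),\qquad D_i=\operatorname*{av}_{\ell\in\Lambda_i}\{m(X_i)-m(X_{i,\pi_\ell(i)})\}.$$
The $D_i$ are bounded and independent of the noises, so $\operatorname{av}_i\varepsilon_iD_i$ has second moment at most $C/N\le C/b$. It remains to prove the same bound for $\operatorname{av}_iZ_i$, where $Z_i=D_i^2-\alpha-\beta/|\Lambda_i|$.

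*Counting collisions.* Expanding the square shows that $Z_i$ is the average, over $(\ell,\ell')\in\Lambda_i^2$, of the bounded variables
$$Z_i^{\ell\ell'}=\{m(X_i)-m(X_{i,\pi_\ell(i)})\}\{m(X_i)-m(X_{i,\pi_{\ell'}(i)})\}-\alpha-\beta\,\mathbf 1_{\ell=\ell'}.$$
For $i\ne k$, the product $Z_i^{\ell\ell'}Z_k^{hh'}$ involves the observations with indices
$$i,\quad\pi_\ell(i),\quad\pi_{\ell'}(i),\quad k,\quad\pi_h(k),\quad\pi_{h'}(k).$$
Delete the third entry if $\ell=\ell'$, and the sixth if $h=h'$. Any two remaining entries coincide with probability at most $1/b$, because the permutations are uniform, independent and injective.

Given permutations for which no two entries coincide, the two factors are independent, and they are centered by (2). Therefore $|\mathbb E Z_i^{\ell\ell'}Z_k^{hh'}|\le C/b$. Averaging gives $|\mathbb EZ_iZ_k|\le C/b$, and so
$$\mathbb E\big[(\operatorname*{av}_{i\in I}Z_i)^2\big]\le C/N+C/b\le 2C/b.\qquad∎$$

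### S1.3 Proof of Lemma 2

(a) Let $h$ be one of the nonnegative variables $1$, $Y^+$, $Y^-$. Put $\nu(A)=\mathbb E[h\mathbf 1_{X\in A}]$, and let $\nu_a$ be its empirical version. By Assumption 1, some constant $L\ge1$ bounds both $\mathbb E[h\mid X]$ and $\mathbb E[h^2e^h\mid X]$. Since $e^u\le1+u+u^2e^{|u|}$, we have
$$\mathbb E\exp(\lambda h\mathbf 1_{X\in A})\le\exp\{\lambda\nu(A)+L\lambda^2\mu(A)\},\qquad|\lambda|\le1 .$$
For $\theta\in(0,1)$, Chernoff's bound with $\lambda=\pm\theta/(2L)$ gives
$$\mathbb P\{|\nu_a(A)-\nu(A)|>\theta\mu(A)\}\le2\exp\{-\theta^2a\mu(A)/(4L)\}.$$
There are $O(a^{2p})$ grid boxes, meaning boxes whose endpoints are multiples of $1/a$. As $a\tau=(\log a)^2$, with probability $1-O(1/a)$ this deviation occurs for no grid box of mass at least $\tau/2$ and no choice of $h$.

Any box $A$ lies between grid boxes $A^-\subset A\subset A^+$ with $\mu(A^+\setminus A^-)\le2pc_2/a=o(\tau)$. Both $\nu$ and $\nu_a$ are monotone. On the above event, for large $a$, every box with $\mu(A)\ge\tau$ thus satisfies
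$$|\nu_a(A)-\nu(A)|\le\theta\mu(A^+)+L\mu(A^+\setminus A^-)\le2\theta\mu(A).$$
So $\mu_a(A)/\mu(A)$ is within $2\theta$ of $1$, and $\bar Y_A\,\mu_a(A)/\mu(A)$ is within $4\theta$ of $m_A$. Since $m$ is bounded, a small enough $\theta$ gives (a).

For the other two parts, let $W=\|m\|_\infty+\max|Y_i|$, the maximum being over the subsample. The sub-Gaussian tail gives $\mathbb EW^4=O(\log^2a)$.

(b) Work on $E_\eta$. If $\mu(A)\ge\tau$, then $|\varphi_a(A)-\varphi(A)|\le C\eta$. Otherwise $A$ lies in a box of mass exactly $\tau$, so $\mu_a(A)\le2\tau$. Both $\varphi_a(A)$ and $\varphi(A)$ then belong to $[0,2\tau W^2]$. Since $\tau W^2\to0$ in probability and $\eta$ is arbitrary, (b) follows.

(c) We always have $|\bar Y_A-m_A|\le W$, and the cells of mass below $\tau$ have total mass at most $s\tau$. The sum is therefore at most $\eta^2+(s\tau+\mathbf 1_{E_\eta^c})W^2$. This has expectation
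$$\eta^2+O\{s(\log a)^3/a\}+O\{(\log a)/\sqrt a\},$$
and $\eta$ is arbitrary. ∎

### S1.4 Proof of Lemma 3

For a partition $\mathcal P$ into boxes, let
$$e(\mathcal P)=\sum_{A\in\mathcal P}\int_A(m-m_A)^2d\mu=\int m^2d\mu-\sum_{A\in\mathcal P}\varphi(A).$$
This quantity decreases under refinement. If $\mathcal P_n$ is the partition of the tree $f_1$, then
$$\int(f_1-m)^2d\mu=\sum_{A\in\mathcal P_n}\mu(A)(\bar Y_A-m_A)^2+e(\mathcal P_n).\tag{4}$$
By Lemma 2(c), it suffices to show that $\mathbb Ee(\mathcal P_n)\to0$.

*The space of trees.* Describe an infinite binary tree by $\omega=(J_v,d_v,z_v)_v$, with $d_v\in J_v$ and $z_v\in[0,1]$ at each node $v$. With the product topology, these trees form a compact metrizable space. Let $A_v(\omega)$ be the cell at $v$, and $\mathcal Q_k(\omega)$ the partition at depth $k$.

The indicator of $A_v(\omega)$ depends continuously on $\omega$ in $\mathbb L^1(\mu)$. The function $\varphi(A)=(\int_Am\,d\mu)^2/\mu(A)$ is continuous for this distance, including at null sets, because $0\le\varphi(A)\le\|m\|_\infty^2\mu(A)$. Hence $e(\mathcal Q_k(\omega))$ is continuous in $\omega$, and
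$$G_v(\omega;d,z)=\varphi\big(A_v(\omega)\cap\{x^{(d)}<z\}\big)+\varphi\big(A_v(\omega)\cap\{x^{(d)}\ge z\}\big)$$
is jointly continuous. The shortfall of the cut at $v$,
$$R_v(\omega)=\max_{d\in J_v,\ z\in[0,1]}G_v(\omega;d,z)-G_v(\omega;d_v,z_v),$$
is thus nonnegative, bounded and continuous.

*Empirical cuts are nearly optimal.* Extend the empirical tree to an infinite tree $\omega_n$ by using the cut $(\min J_v,0)$, which separates nothing, at and below each leaf. Then $\mathcal P_n$ refines $\mathcal Q_k(\omega_n)$ for every $k$.

Fix a node $v$ of depth $k$. Once $t_n\ge2^{k+1}$, either its cell is split by CART, or it holds at most one observation and all cuts tie. In both cases, the cut at $v$ maximizes the empirical criterion. By Lemma 2(b),
$$R_v(\omega_n)\le4\sup_A|\varphi_a(A)-\varphi(A)|\longrightarrow0\quad\text{in probability.}$$

*Passing to the limit.* Take a subsequence along which $\mathbb Ee(\mathcal P_n)$ tends to its upper limit. By compactness, we may also assume that $\omega_n$ converges in law to a random tree $\omega$. Then $\mathbb ER_v(\omega)=\lim\mathbb ER_v(\omega_n)=0$ for every $v$, so almost surely all cuts of $\omega$ are optimal.

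The law of the sets $J_v$, and their independence from the previous levels, are preserved by convergence in law. Hence $\omega$ is a theoretical CART. For every $k$,
$$\limsup_n\mathbb Ee(\mathcal P_n)\le\lim\mathbb Ee(\mathcal Q_k(\omega_n))=\mathbb Ee(\mathcal Q_k(\omega))\le\int\mathbb E\big[\Delta(m,A_k^\star(x))^2\big]\,\mu(dx),$$
where the middle limit is along the subsequence. The right-hand side tends to $0$ as $k\to\infty$, by Assumption 2 and dominated convergence. ∎

This completes the proof of Theorem 1.

## S2 Proof of the Sobol-MDA Consistency

**Proof of Theorem 2.** We first show that cells shrink, following the idea of Meinshausen (2006, Lemma 2). Fix $k$. For large $n$, the tree is complete down to depth $k$, and its cells at these depths satisfy $\mu_a(A)\ge\gamma^k>2\tau$. On $E_{1/2}$ they have mass at least $\tau$, as seen in the proof of Lemma 2(b). Each child then has at least a fraction $\gamma/3$ of its parent's mass, and so at least a fraction $\rho=\gamma c_1/(3c_2)$ of its volume. Each cut thus multiplies the length of the side it divides by at most $1-\rho$.

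Along the path of an independent point $X$, each node has $J_v=\{d\}$ with conditional probability at least $\delta/p$. The $d$-th side of the leaf of $X$ therefore has expected length at most $(1-\rho\delta/p)^k+o(1)$. Since $k$ is arbitrary, the diameter of this leaf tends to $0$ in probability. By uniform continuity, (4) and Lemma 2(c), we get $r_n\to0$. In particular, Theorem 1 also holds for these modified trees.

A projected cell is the cylinder, in direction $j$, over the intersection of the projections of the leaves that define it. So it is a box, and there are at most $2^{t_n}$ such cells. Lemma 2(c) applies to them, since its proof uses nothing about empty cells beyond the bound $W$.

Let $\Pi_n$ be the orthogonal projection in $\mathbb L^2(\mu)$ onto the functions that are constant on projected cells. Then $\Pi_nm=\Pi_nm^{(-j)}$. The base of the projected cell of $X$ lies in the projection of its leaf, so $\mathbb E\|\Pi_n\psi-\psi\|^2\to0$ for every continuous function $\psi$ of $x^{(-j)}$. As $\Pi_n$ is a contraction, this extends by density to $\psi=m^{(-j)}$. Together with Lemma 2(c), this gives
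$$\mathbb E\int\big(f_1^{(-j)}-m^{(-j)}\big)^2d\mu\to0 .$$

Now condition on the sets $O_\ell$, and use (3) as in Section S1.2. Up to $o(1)$ in $\mathbb L^1$, uniformly in these sets, $\hat\sigma_Y^2\,\widehat{\text{S-MDA}}$ equals
$$\operatorname*{av}_{i\in I}\big[\{Y_i-m^{(-j)}(X_i^{(-j)})\}^2-\varepsilon_i^2\big].$$
This is an average of $N\ge\kappa n$ independent, identically distributed variables with mean $\mathbb V[Y]\,ST^{(j)}$ and finite variance. Since $\hat\sigma_Y^2\to\mathbb V[Y]$ in probability, the theorem follows. ∎

## S3 Analytical Example for Ties

This section only justifies Remark 1, and is not used above. It exploits the preference of CART for end cuts in the absence of signal (Breiman et al., 1984; Cattaneo et al., 2022).

**Proposition 2.** *There is a model satisfying Assumptions 1 and 3 in which every theoretical CART with interior cuts is consistent at every point, but all three conclusions of Theorem 1 fail.*

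**Proof.** Take $p=\texttt{mtry}=2$, $a_n=\lfloor n/2\rfloor$ and standard Gaussian noise. After a translation, let $X$ be uniform on $[-1/2,1/2]^2$. Set
$$m(x)=u(x^{(1)})\,u(x^{(2)}),\qquad u(s)=\sum_{k\ge3}w_k\sin(\pi s/h_k)\mathbf 1_{|s|\le h_k},\qquad h_k=\tfrac12-\tfrac1k,$$
with summable weights $w_k>0$ chosen below. The function $u$ is odd, and nonnegative on $[0,1/2]$. Termwise integration shows that $U(z)=\int_z^{1/2}u$ satisfies
$$0<U(z)\le U(0)\cos^2(\pi z)\le U(0)(1-4z^2),\qquad|z|<1/2 .$$

*Theoretical trees.* Call the decrease in conditional variance the gain of a cut. At the root, all gains vanish. Take any interior cut, say on $x^{(1)}$. In both children, cuts on $x^{(1)}$ have no gain, and the gain at $x^{(2)}=z$ is a positive multiple of $U(z)^2/(1-4z^2)$. The next cut is thus at $x^{(2)}=0$. From then on, $u$ has constant sign on the second side of every cell.

Along any path, the closed cells decrease to a possibly degenerate box $I_1\times I_2$. The gain of the chosen cut tends to $0$. Indeed, either the side being cut shrinks to a point and uniform continuity applies, or the discarded fraction of that side tends to $0$. By optimality, every cut has zero gain in the limit.

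Write $\bar u(I)$ for the mean of $u$ on $I$, or its value if $I$ is a point. It follows that $\bar u(I_2)u$ is constant on $I_1$, and that $\bar u(I_1)u$ is constant on $I_2$. Either $u$ vanishes on $I_2$, or $\bar u(I_2)\ne0$ and $u$ is constant on $I_1$. In both cases $m$ is constant on $I_1\times I_2$, which proves consistency.

*Empirical trees.* Suppose first that the series is truncated, so that $m$ vanishes outside $[-h,h]^2$ for some $h<1/2$. Boxes form a VC class and $\mathbb EY^2<\infty$. The process
$$\mathbb G_a(A)=\sqrt a\,\{\mu_a(A)\bar Y_A-\mu(A)m_A\}$$
is therefore uniformly bounded in probability and asymptotically equicontinuous (van der Vaart and Wellner, 1996, Sections 2.5–2.6).

Consider random cells whose mass tends to $1$ in probability. With probability tending to $1$, they contain $[-h,h]^2$. Every possible child $A$ then has $m_A=0$, so that $a\varphi_a(A)=\mathbb G_a(A)^2/\mu_a(A)$. For each $\eta>0$, the criterion multiplied by $a$ is thus bounded in probability, uniformly over thresholds $|z|\le1/2-\eta$.

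On the other hand, for the cuts $x^{(1)}=s-1/2$ with $0<s<1/2-h$, the finite-dimensional laws of $a\varphi_a(A_L)$ converge to those of $B(s)^2/s$, where $B$ is a Brownian motion. This process is almost surely unbounded near $0$. The optimal threshold therefore approaches the boundary, and one child again has mass tending to $1$. By induction, for any fixed number of leaves, the largest leaf has mass tending to $1$ in probability.

Now choose $w_3,n_3,w_4,n_4,\dots$ in turn, with $n_k$ increasing and $n_k\ge e^k$. Take $n_k$ so large that, for the series truncated at $k$, a tree with $k$ leaves has a leaf of mass at least $1-1/k$ with probability at least $1-1/k$. Take the later weights so small that together they change the law of $n_k$ observations by at most $1/k$ in total variation. This is possible because the noise is Gaussian. Set $t_n=k$ for $n_k\le n<n_{k+1}$, so that Assumption 3 holds.

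Along $(n_k)$, the largest leaf has mass tending to $1$ in probability. Since $\int m\,d\mu=0$, we get $\mathbb E\sum_{A\in\mathcal P_n}\varphi(A)\to0$. By Lemma 2(c), the trees then tend to $0$ in $\mathbb L^2$. By (3), all three versions of the MDA tend to $0$ along $(n_k)$. However, $g=0$, and so $\alpha=\beta=\mathbb E[m(X)^2]>0$. ∎
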